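# A Short Proof of Expressivity-Preserving GNN Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Jogl, Thiessen, and Gärtner [2023]: *augmented message passing can be strongly simulated*. We run the given algorithm's message step once, leave all features and colors blank, and write each message on the edge along which it travels. On the resulting graph, the Weisfeiler-Leman colors supply the values that fill the blanks. The proof does not rewrite the algorithm, and its induction step has no case distinction. It retains the runtime bound and the restrictions on the use of features. Weak simulation of nested aggregations and non-pairwise message passing follows by a reduction.

## 1 Introduction

We revisit why many graph neural networks (GNNs) can be replaced by standard message passing on a transformed graph. The *expressivity* of message passing neural networks (MPNNs) is bounded by the Weisfeiler-Leman algorithm (WL) [Morris et al., 2019, Xu et al., 2019]. Stronger architectures often exchange messages between other objects, such as tuples of vertices. Jogl et al. [2023] capture many of them in a class called *augmented message passing* (AMP). Their central result, Theorem 3.5, says that every such algorithm can be *strongly simulated*: after a restricted and efficient transformation of the input, WL is at least as expressive in each iteration. They apply it to eleven families of GNNs. In this paper, we give a simpler proof of that theorem.

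**Related Work.** The only earlier proof we know is that of Jogl et al. [2023, Appendix C]. It normalizes the update function with a rewriting lemma and builds the graph with four algorithms. Its induction step has ten cases, nested up to three levels deep. The use of WL on an auxiliary structure goes back at least to Otto [1997]. Morris et al. [2019] used it for GNNs, and Veličković [2022] advocated it as a general principle. Maskey et al. [2026] use strong simulation to obtain generalization bounds.

Proving by induction that WL colors determine GNN embeddings is standard [Morris et al., 2019, Xu et al., 2019, Grohe, 2021]. Barceló et al. [2022] and Huang et al. [2023] prove such bounds for multi-relational graphs, and Geerts and Reutter [2022] do so for a tensor language. We follow this pattern of induction, but invoke none of these results.

**Our Approach.** The original proof asks, for every kind of subexpression, why two objects with the same WL color give it the same value. We instead reconstruct whole messages. The part of a message that depends on neither features nor colors can be computed in advance, an instance of *partial evaluation* [Jones et al., 1993]. We use this part as an edge label. Every message is then recovered by the same operation, which is filling in blanks. Apart from the treatment of loops, our graph has the same edges as that of Jogl et al. and carries essentially the same information. Our contribution is the simpler construction and verification.

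**Main Contributions.** We prove the strong simulation theorem in full (Section 3). The same proof covers GNNs whose learned functions change between layers. From this we derive the weak simulation theorem of Jogl et al. (Section 4). The complete proof of the main theorem is Appendix A.1.

## 2 Background

We use the framework of Jogl et al. [2023] and write $\{\!\{\cdot\}\!\}$ for multisets. A *relational structure* $X=(U,\mathcal N_1,\dots,\mathcal N_k,F)$ has a finite set $U$ of objects. Each *neighborhood* $\mathcal N_i(u)$ is a set of tuples of objects of a fixed length $\ell(\mathcal N_i)$. We call $\mathcal N_i$ *pairwise* if this length is $1$. Each object has a feature $F(u)$. For pairwise $\mathcal N_i$, each pair with $w\in\mathcal N_i(u)$ has a feature $F^i(w,u)$. We abbreviate
$$F(w,u)=(F^1(w,u),\dots,F^k(w,u)),$$
with a default value $\bot$ for missing features.

A *graph* $G=(V,E,F')$ is directed and loop-free, with vertex and edge features $F'$ and in-neighborhoods $\mathcal N_G$.

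A *color update function* $\phi$ turns a coloring $c$ of $U$ into a coloring $\phi(X,c)$, whose value at $u$ is $\phi(u,X,c)$. We write $\phi^t$ for $t$ iterations. WL is the color update function
$$\mathrm{WL}(u,G,c)=\mathrm{HASH}\big(c_u,\{\!\{(c_w,F'(w,u))\mid w\in\mathcal N_G(u)\}\!\}\big),$$
where HASH is injective.

A coloring $\pi$ *refines* $c$ if $\pi_u=\pi_v$ implies $c_u=c_v$ on the domain of $c$. We say that a quantity $A$ *determines* a quantity $B$ if $B=g(A)$ for a function $g$ that is the same for all structures and objects. The function may depend on $\phi$ and on the iteration.

## 3 Strong Simulation

We first recall which transformations are allowed, what they must achieve, and which algorithms are to be simulated.

**Definition 3.1.** (Structure-to-graph encoding) A structure-to-graph encoding $R$ has two stages. First, $R_{\mathrm{graph}}$ builds a labeled graph from $(U,\mathcal N_1,\dots,\mathcal N_k)$ without access to $F$. Then $R_{\mathrm{feat}}$ appends to each vertex or edge label the corresponding features of $X$, where these exist.

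**Definition 3.2.** (Strong Simulation) Let $\tau_\phi(|U|)$ be the time for one iteration of $\phi$. Then $\phi$ can be *strongly simulated* if there is a structure-to-graph encoding $R$ with the following properties.

1. $R$ runs in time $\mathcal O(\tau_\phi(|U|))$ and its output has a vertex set $V\supseteq U$.
2. For any two structures $X,X'$ and every $t\ge0$, the joint coloring of $R(X),R(X')$ after $t$ iterations of WL refines the joint coloring of $X,X'$ after $t$ iterations of $\phi$.

The initial colors are the vertex features and the object features, respectively.

**Definition 3.3.** (Augmented Message Passing) An *atom* $\rho(u,c_u,w,c_w)$ is a single entry or a nested tuple of entries. Each entry is a *constant* $\kappa(u,w)$, one of the features $F(u),F(w),F^i(w,u)$, or one of the colors $c_u,c_w$. On structures with pairwise neighborhoods, $\phi$ is *AMP* if $\phi(u,X,c)$ is given by a finite expression built with these rules:

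- (S1) an atom $\rho(u,c_u,u,c_u)$;
- (S2) an aggregation $\{\!\{\rho(u,c_u,w,c_w)\mid w\in\mathcal N_i(u)\}\!\}$ of an atom;
- (S3) a tuple of AMP expressions;
- (S4) a function from colors to colors, applied to an AMP expression.

As in the original proof, constants are computed from the structure without its features, the expression for $\phi$ is fixed, and $\tau_\phi$ is the cost of evaluating it as written. Accessing or attaching a feature takes unit time.

**Theorem 3.4** (Jogl et al., 2023, Theorem 3.5)**.** *Every AMP color update function can be strongly simulated.*

*Proof sketch.* The next color of $u$ depends only on the atom values, or *messages*, that $u$ receives. Label $(w,u)$ with the messages from $w$ to $u$, replacing features and colors by a blank $*$. Messages from $u$ to itself go on the vertex. By induction, the WL color of $u$ in iteration $t+1$ determines these labels together with the values that fill their blanks in iteration $t$. The full proof is in Appendix A.1. □

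The argument allows the messages to be processed differently in each iteration. This gives the following statement, which includes Theorem C.2 of Jogl et al. [2023].

**Corollary 3.5.** *Let $\phi_0,\phi_1,\dots$ be AMP expressions with the same occurrences of (S1) and (S2). Set $c^0=F|_U$ and $c^{t+1}=\phi_t(X,c^t)$. On the encoding constructed for $\phi_0$, the WL color of $u$ in iteration $t$ determines $c^t_u$.*

**Example.** Let $\kappa$ be a constant, such as a distance, and consider
$$\phi(u,X,c)=f\Big(c_u,\ \{\!\{(c_w,\kappa(u,w))\mid w\in\mathcal N_1(u)\}\!\},\ \{\!\{(c_u,F(w))\mid w\in\mathcal N_2(u)\}\!\}\Big).$$
Suppose $w\ne u$ lies in both neighborhoods and $\kappa(u,w)=5$. Then $(w,u)$ gets the label $\{(2,(*,5)),\,(3,(*,*))\}$. The tags $2$ and $3$ say which argument of $f$ a message belongs to, and hence what belongs in each blank.

## 4 Weak Simulation

Some update functions need two iterations of WL for each of their own. They can be handled by Corollary 3.5.

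**Definition 4.1.** (Weak Simulation) *Weak simulation with factor $\zeta$* is defined as in Definition 3.2, except that $\zeta t$ iterations of WL are compared with $t$ iterations of $\phi$.

**Definition 4.2.** (Generalized AMP) A *generalized AMP* expression is built by forming tuples and applying functions, starting from terms of three forms:

- (W1) $\psi(u,X,c)$;
- (W2) *non-pairwise message passing* $\{\!\{(c_{w_1},\dots,c_{w_\ell})\mid (w_1,\dots,w_\ell)\in\mathcal N_i(u)\}\!\}$;
- (W3) a *nested aggregation* $\{\!\{\psi(x,X,c)\mid x\in\mathcal N_i(u)\}\!\}$.

Here $\psi$ is any AMP over the pairwise neighborhoods of $X$.

**Theorem 4.3** (Jogl et al., 2023, Theorem 5.2 and Definition E.1)**.** *Every generalized AMP can be weakly simulated with factor $2$.*

*Proof sketch.* Add a helper object for each tuple in (W2), as Jogl et al. do. One iteration then splits into two AMP steps that differ only by a function application, so Corollary 3.5 applies. The full proof is in Appendix B. □

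## 5 Discussion and Conclusion

**Discussion.** Three parts of the original argument have become unnecessary. The rewriting lemma is not needed because we reconstruct the input to rules (S3) and (S4) and then apply them unchanged. The four algorithms are replaced by the message step of $\phi$ itself, which also explains the runtime bound. The ten cases disappear because filling blanks treats all atoms alike.

**Conclusion.** Strong simulation of AMP follows from one observation: an edge can store a message with blanks, and WL provides the missing values. The results for layered GNNs and for weak simulation need no further analysis of WL.

## A Proofs for Strong Simulation (Section 3)

### A.1 Filling in the Blanks (Theorem 3.4)

*Proof.* Number the occurrences of (S1) and (S2) in $\phi$. Occurrence $j$ evaluates an atom $\rho_j$ over a set $S_j(u)$, which is $\{u\}$ or some $\mathcal N_i(u)$. For $w\in S_j(u)$, call $(j,\rho_j(u,c_u,w,c_w))$ a *message* from $w$ to $u$. The *inbox* of $u$ is the multiset of all messages to $u$. Grouping it by $j$ gives the value of every occurrence, and (S3) and (S4) only combine these values. Hence the inbox determines $\phi(u,X,c)$.

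**Encoding.** Let $L(w,u)$ be the set of messages from $w$ to $u$, with every feature entry and color entry replaced by $*$. The tag $j$ specifies what belongs in each blank. Let $R_{\mathrm{graph}}$ create

- a vertex $u$ labeled $L(u,u)$ for each $u\in U$, and
- an edge $(w,u)$ labeled $L(w,u)$ whenever $w\neq u$ and $L(w,u)\ne\emptyset$.

This uses no features. Let $R_{\mathrm{feat}}$ append $F(u)$ and $F(u,u)$ to vertex $u$, and $F(w,u)$ to edge $(w,u)$. Computing $R$ amounts to generating the messages of one iteration of $\phi$ and bucketing each inbox by sender, with constant extra work per object and message. So $R$ is a structure-to-graph encoding that runs in time $\mathcal O(\tau_\phi(|U|))$.

**Refinement.** Let $c^t=\phi^t(X,F|_U)$, and let $\pi^t$ be the WL coloring of $G=R(X)$ in iteration $t$. We show by induction that $\pi^t_u$ determines $c^t_u$. Since HASH is injective, $\pi^t_u$ always determines $\pi^0_u=(L(u,u),F(u),F(u,u))$. In particular, the claim holds for $t=0$.

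Assume it holds for $t$. The color $\pi^{t+1}_u$ determines $\pi^t_u$ and
$$\{\!\{(\pi^t_w,\,L(w,u),\,F(w,u))\mid w\in\mathcal N_G(u)\cup\{u\}\}\!\},\tag{1}$$
because the triples of the neighbors are hashed into $\pi^{t+1}_u$ and the triple of $u$ is read from $\pi^t_u$. Take any triple in (1). The colors $\pi^t_u,\pi^t_w$ determine $F(u),F(w)$ and, by the induction hypothesis, $c^t_u,c^t_w$. Together with $F(w,u)$, these values fill all blanks in $L(w,u)$ and so give the messages from $w$ to $u$ under $c^t$. Every sender contributes exactly one triple to (1). Thus $\pi^{t+1}_u$ determines the inbox of $u$, and therefore $c^{t+1}_u$.

The resulting function from $\pi^t_u$ to $c^t_u$ depends on neither $X$ nor $u$. Hence the refinement holds jointly on any two structures. □

**Remark on loops.** Graphs are loop-free, but $u\in\mathcal N_i(u)$ is allowed. We therefore let the feature $F(u,u)$ correspond to the vertex $u$. The encoding of Jogl et al. keeps it on a loop instead. For that convention, add a loop with label $\emptyset$ at every vertex. No other edge has this label, so $\pi_u^{t+1}$ still determines $F(u,u)$ and (1). The rest of the proof is unchanged.

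### A.2 Changing Layers (Corollary 3.5)

*Proof.* All $\phi_t$ define the same messages, and hence the same encoding. The inbox of $u$ under $c^t$ determines $c^{t+1}_u=\phi_t(u,X,c^t)$. This is the only property of the update used by the induction in Appendix A.1. □

## B Proofs for Weak Simulation (Section 4)

*Proof.* (Theorem 4.3) Let $\phi$ be generalized AMP, and let $\psi_1,\dots,\psi_q$ be the AMPs in its (W1) and (W3) terms, one for each term.

**Helper objects.** Build a structure $X^+$ from the objects, features, and pairwise neighborhoods of $X$ as follows. For each $\mathcal N_i$ used in (W2), each $u\in U$, and each $\bar w=(w_1,\dots,w_\ell)\in\mathcal N_i(u)$, add an object $z=(i,u,\bar w)$. Put $z$ in a new neighborhood $\mathcal H_i(u)$, and set $\mathcal P_s(z)=\{w_s\}$ for $s=1,\dots,\ell$. All unspecified neighborhoods are empty and all new features are $\bot$.

Let $\mathcal M_1,\dots,\mathcal M_r$ list the $\mathcal H_i$, the $\mathcal P_s$, and the outer neighborhoods $\mathcal N_i$ of the (W3) terms. Define the AMP
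$$\theta(x,X^+,c)=\Big(c_x,\ \big(\psi_a(x,X^+,c)\big)_{a\le q},\ \big(\{\!\{c_y\mid y\in\mathcal M_b(x)\}\!\}\big)_{b\le r}\Big).$$
Here each $\psi_a$ aggregates over its own copies of its neighborhoods, which we add to $X^+$. At objects where $\phi$ evaluates $\psi_a$, these copies and the constants of $\psi_a$ are as in $X$. At all other objects, including the helpers, the copies are empty and the constants are $\bot$. The induction in Appendix A.1 is valid for any values of the constants.

**Two steps compute $\phi$.** Let $c$ be any coloring of $X^+$, let $d=\theta(X^+,c)$, and let $u\in U$. The value $\theta(u,X^+,d)$ contains $d_u$ and each multiset $\{\!\{d_y\mid y\in\mathcal M_b(u)\}\!\}$. These give all terms of $\phi(u,X,c|_U)$:

- $d_u$ contains the (W1) terms.
- For $z=(i,u,\bar w)\in\mathcal H_i(u)$, the color $d_z$ contains $\{\!\{c_{w_1}\}\!\},\dots,\{\!\{c_{w_\ell}\}\!\}$ in order. This gives the (W2) terms.
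- For $x$ in the outer neighborhood of a (W3) term, $d_x$ contains that term's inner value $\psi_a(x,X,c|_U)$. This gives the (W3) terms.

So a single function $f$ satisfies $f(\theta(u,X^+,d))=\phi(u,X,c|_U)$ for all $X$, $c$, and $u\in U$. Consequently, $2t$ alternating steps $\theta,\,f\circ\theta,\,\theta,\,f\circ\theta,\dots$, started from the features, produce $\phi^t(X,F|_U)$ on $U$. Let $R_\theta$ be the encoding for $\theta$. By Corollary 3.5, the WL color of $u$ on $R_\theta(X^+)$ in iteration $2t$ determines $\phi^t(X,F|_U)_u$.

**Encoding.** The objects, neighborhoods, and constants of $X^+$ are obtained without $F$, and its only non-default features are those of $X$. Hence $X\mapsto R_\theta(X^+)$ is a structure-to-graph encoding whose vertex set contains $U$. It computes only constants that $\phi$ computes. Beyond that, it does constant work for each object, neighborhood element, and message processed in one iteration of $\phi$. It therefore runs in time $\mathcal O(\tau_\phi(|U|))$. □
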